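# Blind Source Separation: The Number of Samples Needed to Reach the Wiener Receiver

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many i.i.d. samples a blind method needs in order to come within excess mean-squared error $\Delta$ of the Wiener receivers, with outage probability $\varepsilon$. The $p$ sensors observe any number of independent sub-Gaussian sources (real or circular) through an arbitrary matrix, in Gaussian noise. For all sources whose strength and non-Gaussianity exceed a fixed level, we show that a number of samples linear in $p$ and polynomial in $1/\Delta$ suffices, even if the source distributions are unknown. The bound involves neither the number of sources nor a condition number. For small $\Delta$ and $\varepsilon$, we determine the worst-case number up to constants when the sources share a known bounded distribution whose characteristic function has simple zeros. This covers constant modulus signals with uniform phase, and PAM. Suppose that all sources with Wiener SINR at least $\gamma$ must be recovered, where $1/\gamma$ is not an integer. The number is then of order $(p+\log(1/\varepsilon))/\Delta$ above 0 dB, and $p/\Delta^2+\log(p/\varepsilon)/\Delta^m$ below 0 dB, with $m=1+\lfloor 1/\gamma\rfloor$. For fixed $\gamma$ and nonzero kurtosis, a further $O(p^2\log p\,\log(1/\varepsilon))$ samples make the method run in polynomial time.**

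***Index Terms*—Blind source separation, characteristic function, finite sample analysis, underdetermined mixtures, Wiener receiver.**

## I. INTRODUCTION

Blind beamformers are measured against the Wiener receiver, which minimizes the mean-squared error (MSE) and maximizes the signal to interference plus noise ratio (SINR). With infinitely many samples, the constant modulus (CM) cost function has a local minimum near the Wiener receiver of a sufficiently strong source, although in general a gap remains [2], [3]. With at most as many sources as sensors, there are methods that close this gap asymptotically [4], [5].

Leshem and van der Veen [1] asked how many samples give a prescribed accuracy with a prescribed probability. They located the local minima of finite sample cost functions and deduced that least squares CM receivers have good MSE. Their sufficient number of samples grows with the sixth power of the condition number of the mixing matrix, and their MSE bound inherits the gap.

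This leaves a basic question. Is the dependence on conditioning a property of blind separation itself? The Wiener receiver is well defined when steering vectors are nearly parallel or when the sources outnumber the sensors. How many samples does it take to find it blindly in such cases?

Later work gives partial answers. Auddy and Yuan [6] obtain the optimal order $p/\Delta$ for square noiseless mixtures, where $\Delta$ is the squared error. Goyal, Vempala and Xiao [7] treat noisy underdetermined mixtures, with bounds that grow with the number of sources and with the inverse smallest singular value of a Khatri–Rao power of the mixing matrix. Ma, Shi and Steurer [8, Th. 1.6] decompose tensors without any separation condition, but for unit-norm components and in time $p^{\mathrm{poly}(1/\Delta)}$.

The paper makes two contributions.

- For unknown sub-Gaussian source distributions, we recover the Wiener receivers of all sources above a fixed level of strength and non-Gaussianity. The number of samples is linear in $p$ and polynomial in $1/\Delta$, uniformly over all mixing matrices with any number of columns. With polynomially many further samples, the running time is polynomial.
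- For a known bounded distribution whose characteristic function has simple zeros, we prove a matching lower bound, jointly in $p$, $\Delta$ and $\varepsilon$. The exponent of $1/\Delta$ is a staircase function of the required SINR. The SINR values at which it jumps are excluded.

The main tool is an identity. A contour integral of a reweighted covariance matrix removes the noise and all weak sources exactly, however many there are, and leaves a positive semidefinite matrix of bounded rank.

Several ingredients come from earlier work. The reweighted covariance is due to Yeredor [9] and underlies [7]. Xiao *et al.* [10] use known real zeros of a source characteristic function to estimate an angle in an overcomplete mixture. Locating zeros by contour integrals is classical [11]. Our initialization adapts the random contractions and spectral constraints of [8], [12]. Moment matching, and the splitting of a rate into a high-dimensional and a low-dimensional term, are known from finite mixture models [13], [14].

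Section II gives the model. Section III states and proves the upper bound, and Section IV the lower bound. Section V specializes the results to communication signals.

## II. DATA MODEL AND PROBLEM FORMULATION

### A. Data Model

Let $\mathbb F=\mathbb R$ and $d=1$, or $\mathbb F=\mathbb C$ and $d=2$. We observe i.i.d. copies of

$$\mathbf x=\sum_{k=1}^K\mathbf a_ks_k+\mathbf n\in\mathbb F^p,\qquad p\ge2 .$$

The number $K$ and the matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]$ are unknown and arbitrary. We make two assumptions.

A1) The sources are independent, with zero mean and unit variance. The noise is zero mean Gaussian and independent of them, with unknown covariance $\mathbf R_n\succeq0$. In the complex case, sources and noise are circularly symmetric. The covariance $\mathbf R=\mathbf A\mathbf A^H+\mathbf R_n$ is invertible.

A2) Each source distribution belongs to a class $\mathcal S$ whose members satisfy $E\exp(\lambda\,\mathrm{Re}\,s)\le\exp(L^2\lambda^2/2)$ for all real $\lambda$, where $L\ge1$.

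Here "sub-Gaussian" refers to A2), not to the sign of the kurtosis. The class $\mathcal S$ may contain all such distributions.

The Wiener receiver of source $k$ is $\mathbf R^{-1}\mathbf a_k$. With $\rho_k=\mathbf a_k^H\mathbf R^{-1}\mathbf a_k$, its MSE is $1-\rho_k$ and its SINR is $\rho_k/(1-\rho_k)$. A blind receiver is determined only up to a gain, so we define its excess MSE as

$$\mathcal E_k(\mathbf w)=\min_{g\in\mathbb F}E|g\mathbf w^H\mathbf x-s_k|^2-(1-\rho_k)=\min_{g\in\mathbb F}\|\mathbf R^{1/2}(g\mathbf w-\mathbf R^{-1}\mathbf a_k)\|^2.\tag1$$

### B. Zeros of the Characteristic Function

For $t\in\mathbb C$ and $\mathbf u\in\mathbb F^p$, let

$$f_k(t)=Ee^{jt\,\mathrm{Re}\,s_k},\qquad M(t,\mathbf u)=Ee^{jt\,\mathrm{Re}\,\mathbf u^H\mathbf x}.$$

Put $\alpha_k(\mathbf u)=\mathbf a_k^T\mathbf u$ in the real case and $\alpha_k(\mathbf u)=|\mathbf a_k^H\mathbf u|$ in the complex case. The functions $f_k$ and $M(\cdot,\mathbf u)$ are entire, and

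$$M(t,\mathbf u)=e^{-t^2\mathbf u^H\mathbf R_n\mathbf u/(2d)}\prod_kf_k(t\alpha_k(\mathbf u)),\qquad |M(t,\mathbf u)|\le e^{L^2|t|^2\mathbf u^H\mathbf R\mathbf u/2}.\tag2$$

Every zero of $M(\cdot,\mathbf u)$ thus has the form $z/\alpha_k(\mathbf u)$ with $f_k(z)=0$. We say that it *belongs to* source $k$.

To see why zeros are relevant, minimize the output power $\mathbf w^H\mathbf R\mathbf w$ subject to $M(1,\mathbf w)=0$. At a feasible point, some factor $k$ in (2) vanishes. It then vanishes on the whole hyperplane through that point on which $\mathbf a_k^H\mathbf w$ is constant. A local minimum therefore minimizes the power on this hyperplane, and so it is exactly a multiple of $\mathbf R^{-1}\mathbf a_k$.

Let $Z_k$ be the smallest modulus of a complex zero of $f_k$. By Hadamard's factorization theorem, $Z_k$ is finite unless $s_k$ is Gaussian. Quantitatively, the Borel–Carathéodory inequality for $\log f_k$ gives

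$$|\mathrm{cum}_q(\mathrm{Re}\,s_k)|\le q!\,L^2Z_k^{2-q},\qquad q\ge3,$$

so any nonzero higher cumulant bounds $Z_k$. The number

$$\tau_k=Z_k/\sqrt{\rho_k}$$

is therefore bounded when source $k$ is neither very weak nor nearly Gaussian.

### C. Problem Formulation

Fix a level $T>0$, and call source $k$ a *target* if $\tau_k\le T$.

*Definition 2.1:* A finite list of receivers is *$\Delta$-accurate* if

1. for every target $k$, the list contains a $\mathbf w$ with $\mathcal E_k(\mathbf w)\le\Delta$;
2. for every $\mathbf w$ in the list, there is a source $k$ with $\tau_k\le2T$ and $\mathcal E_k(\mathbf w)\le\Delta$.

The second condition excludes spurious receivers. Let $N^*(p,\Delta,\varepsilon)$ be the least number of samples from which some method returns a $\Delta$-accurate list with probability at least $1-\varepsilon$, for every mixture satisfying A1) and A2). The method may be randomized and may depend on $\mathcal S$ and $T$.

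## III. THE LOCATION OF THE WIENER RECEIVERS

### A. Main Result

The rate is governed by the number of zeros that can come together.

*Definition 3.1:* An integer $m\ge1$ is *admissible* if there is a $\delta\in(0,T]$ with the following property. For every mixture and every $\mathbf u$ with $\mathbf u^H\mathbf R\mathbf u\le1$, each closed disc of radius $\delta$ centered in $|t|\le T+\delta$ contains at most $m$ zeros of $M(\cdot,\mathbf u)$, counted with multiplicity.

Define

$$N_m(p,\Delta,\varepsilon)=\begin{cases}\dfrac{p+\log(1/\varepsilon)}{\Delta},&m=1,\\[2ex]\dfrac p{\Delta^2}+\dfrac{\log(p/\varepsilon)}{\Delta^m},&m\ge2.\end{cases}$$

**Theorem 3.1:** Assume A1) and A2). The value $m=\lceil4L^2T^2\rceil$ is always admissible. For every admissible $m$ there is a constant $C$, depending only on $L,T,m,\delta$, such that the following hold for all $p\ge2$, $0<\Delta\le1$ and $0<\varepsilon\le0.1$.

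(a) $N^*(p,\Delta,\varepsilon)\le CN_m(p,\Delta,\varepsilon)$.

(b) From $C(N_m+p^C\log(1/\varepsilon))$ samples, a randomized algorithm finds a $\Delta$-accurate list with probability at least $1-\varepsilon$, in time polynomial in $p$, $1/\Delta$ and $\log(1/\varepsilon)$.

(c) Suppose that the cumulants $\mathrm{cum}_4(\mathrm{Re}\,s)$ of the members of $\mathcal S$ have a common sign and modulus at least $\kappa>0$. Then $p^C$ in (b) can be replaced by $p^2\log p$, with constants that also depend on $\kappa$.

Time is counted in arithmetic operations. The degree of the polynomial depends on the same parameters as $C$, and not on $\Delta$. Below, $c$ and $C$ denote positive constants that depend only on these parameters and may change from line to line.

### B. Proof of Theorem 3.1

We start from a vector that has constant correlation with a target. A contour integral gives a subspace of bounded dimension that nearly contains the target's steering vector. Inside this subspace we search for hyperplanes on which $M$ vanishes. Three lemmas are needed first.

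*Lemma 3.2:* Let $F$ be entire, with $F(0)=1$ and $|F(t)|\le e^{L^2|t|^2/2}$, and let $\mathcal Z$ be its zero set.

(i) There are at most $e^2L^2r^2/2$ zeros in $|t|\le r$. In particular, there are none in $|t|\le c_0:=1/(2L)$.

(ii) If $|t|\le r$ and at most $m$ zeros lie within $\delta$ of $t$, then

$$|F(t)|\ge c(L,r,\delta)\min\{1,\mathrm{dist}(t,\mathcal Z)\}^m.$$

*Proof:* Part (i) is Jensen's formula on the circle of radius $er$.

For (ii), we may assume $r\ge1$. Let $G(t)=F(t)/\prod_i(t-t_i)$, where the product is over the boundedly many zeros with $|t_i|\le2r$. Then $|G|\le C$ on $|t|=3r$, and hence inside that circle. Also $|G(0)|\ge c$. The function $\log(C/|G|)$ is nonnegative and harmonic in $|t|<2r$, so Harnack's inequality gives $|G|\ge c$ in $|t|\le r$. Finally, all but $m$ of the factors $|t-t_i|$ exceed $\delta$. □

Part (i), with $\delta=T/100$ and $r=T+2\delta$, shows that $\lceil4L^2T^2\rceil$ is admissible. It also gives $Z_k\ge c_0$.

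For a random variable $Y$, write $E_tY=E[Ye^{jt\,\mathrm{Re}\,\mathbf u^H\mathbf x}]/M(t,\mathbf u)$. The reweighted covariance

$$\mathbf Q(t,\mathbf u)=E_t[\mathbf x\mathbf x^H]-E_t[\mathbf x]\,E_t[\mathbf x^H]$$

is meromorphic in $t$.

*Lemma 3.3:* Let $\mathbf u^H\mathbf R\mathbf u\le1$. Let $\Gamma$ be a circle with center $t_0\neq0$ and radius at most $|t_0|/2$, on which $M(\cdot,\mathbf u)$ does not vanish. Then the Hermitian part of

$$\frac1{2\pi j}\oint_\Gamma(t-t_0)\,\mathbf Q(t,\mathbf u)\,dt\tag3$$

equals $\sum_k\lambda_k\mathbf a_k\mathbf a_k^H$. Here $\lambda_k\ge2/3$ if a zero inside $\Gamma$ belongs to source $k$, and $\lambda_k=0$ otherwise.

*Proof:* The weight factors over the sources and the noise, so all cross terms in $\mathbf Q$ vanish. An exponential weight does not change a Gaussian covariance. Hence, with $\alpha_k=\alpha_k(\mathbf u)$,

$$\mathbf Q(t,\mathbf u)=\mathbf R_n+\sum_kh_k(t\alpha_k)\mathbf a_k\mathbf a_k^H .$$

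The reweighted variance $h_k$ is minus the Laplacian of the log-characteristic function of $s_k$ on $\mathbb R^d$. This function is radial when $d=2$. Thus, with $\psi=f_k'/f_k$,

$$h_k(y)=-\psi'(y)-(d-1)\psi(y)/y .$$

This holds for small real $y$, and then everywhere by analytic continuation. Since $\psi(0)=0$, the only poles are the zeros of $f_k$.

Let $z$ be a zero of multiplicity $\ell$, and let $t_*=z/\alpha_k$. Near $t_*$,

$$h_k(t\alpha_k)=\frac\ell{\alpha_k^2}\left[\frac1{(t-t_*)^2}-\frac{d-1}{t_*(t-t_*)}\right]+\text{an analytic function}.$$

After multiplication by $t-t_0$, the residue is $\ell\alpha_k^{-2}(t_0/t_*)^{d-1}$. We have $\alpha_k^2\le1$. Moreover, $|t_*/t_0-1|\le1/2$ implies $\mathrm{Re}(t_0/t_*)\ge2/3$. □

The weights are unbounded for complex $t$, so the sample averages must be truncated. The next lemma is proved in Appendix I.

*Lemma 3.4:* Let $\tilde{\mathbf x}\in\mathbb C^q$ and $\mathbf y\in\mathbb R^\ell$ be possibly dependent random vectors, with $\ell\le C$. Suppose that their projections on unit vectors have sub-Gaussian norm at most $C$. Let $q\le D\le N$ and $T'\le C$. From $N$ samples, a truncated average estimates $E[\tilde{\mathbf x}\tilde{\mathbf x}^He^{j\boldsymbol\xi^T\mathbf y}]$ within $C\sqrt{D/N}$ in spectral norm, simultaneously for all complex $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le T'$, with probability at least $1-e^{-D}$.

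**Whitening.** We use a bounded number of independent batches of $N$ samples each. We also discard a bounded number of events of probability at most $\varepsilon$ each. Rescaling $N$ and $\varepsilon$ by constants accounts for both. Put

$$\eta=\sqrt{(p+\log(1/\varepsilon))/N}.$$

Since $N\ge CN_m$, we may take $\eta$ smaller than any given constant.

Apply Lemma 3.4 with $\tilde{\mathbf x}=\mathbf R^{-1/2}\mathbf x$ and $\mathbf y=0$. The sample covariance of the first batch then satisfies $\|\mathbf R^{-1/2}\hat{\mathbf R}\mathbf R^{-1/2}-\mathbf I\|\le C\eta$. Multiply all other samples by $(1-C\eta)^{1/2}\hat{\mathbf R}^{-1/2}$. This change of coordinates preserves the model, the $\rho_k$ and the excess MSE of corresponding receivers. From now on,

$$(1-C\eta)\mathbf I\preceq\mathbf R\preceq\mathbf I,\qquad\sum_k\mathbf a_k\mathbf a_k^H\preceq\mathbf I,\qquad(1-C\eta)\rho_k\le\|\mathbf a_k\|^2\le\rho_k.\tag4$$

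Sources with $\tau_k\le2T$ have $\|\mathbf a_k\|\ge c$, so there are at most $Cp$ of them. By (1),

$$\mathcal E_k(\mathbf v)\le(\mathrm{dist}(\mathbf a_k,\mathbb F\mathbf v)+C\eta)^2.\tag5$$

Fix a constant $c_1\in(0,1]$. A nonempty finite set $U$ of unit vectors is a *probe set* if every target has a $\mathbf u\in U$ with $|\mathbf u^H\mathbf a_k|\ge c_1\|\mathbf a_k\|$.

*Lemma 3.5:* Let $U$ be a probe set with $\log|U|\le C(p+\log(1/\varepsilon))$. Put

$$\eta_1=\sqrt{\log(|U|/\varepsilon)/N},\qquad\omega=\begin{cases}\eta,&m=1,\\ \sqrt\eta+\eta_1^{1/m},&m\ge2.\end{cases}$$

From three fresh batches, in time $|U|\,\mathrm{poly}(N)$, we can compute a list of unit vectors for which the following holds with probability at least $1-3\varepsilon$. Every target $k$ satisfies $\mathrm{dist}(\mathbf a_k,\mathbb F\mathbf v)\le C\omega$ for some listed $\mathbf v$. Every listed $\mathbf v$ satisfies this inequality for some $k$ with $\tau_k\le2T$.

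*Proof:* Note that $\eta_1\le C\eta$. We carry out the following steps for each $\mathbf u\in U$.

*Step 1: Reduction to bounded dimension.* Let $T_1=8T/c_1$. We construct a subspace $V$ that contains $\mathbf u$, has dimension at most $C$, and satisfies

$$Z_k\le T_1|\mathbf a_k^H\mathbf u|\quad\Longrightarrow\quad\mathrm{dist}(\mathbf a_k,V)\le C\sqrt\eta.\tag6$$

By Lemma 3.2, some constant integer $\nu\ge1$ bounds the number of zeros of $M(\cdot,\mathbf u)$ in $|t|\le T_1+c_0$. Take a fixed $c_0/8$-net of the annulus $c_0\le|t|\le T_1$. Around each point of the net, draw $\nu+1$ circles with equally spaced radii from $c_0/4$ to $c_0/2$.

For each center, one of these circles stays at distance at least $c_0/(8\nu)$ from all zeros. On that circle $|M|\ge c'$ for a constant $c'>0$, by Lemma 3.2(ii).

Apply Lemma 3.4 with $\tilde{\mathbf x}=(1,\mathbf x)$, $y=\mathrm{Re}\,\mathbf u^H\mathbf x$ and $D=p+\log(|U|/\varepsilon)$. It gives $M$ and the other expectations in $\mathbf Q$ within $C\eta$, for all probes at once. Keep the circles on which the estimate satisfies $|\hat M|\ge c'/2$. They include the circles just found. On every kept circle $|M|\ge c'/4$, so (3) is estimated within $C\eta$. All the true functions involved are Lipschitz there, so $O(1/\eta)$ nodes per circle suffice for the check and for the integral.

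Let $\mathbf B$ be the sum of the Hermitian parts of (3) over the kept circles. Let $\hat{\mathbf B}$ be its estimate, replaced by its real part if $\mathbb F=\mathbb R$. By Lemma 3.3, $\mathbf B\succeq0$ and $\mathrm{rank}\,\mathbf B\le\nu$. A source that meets the condition in (6) has a zero in the annulus, and hence inside a kept circle. For such a source, $\mathbf B\succeq\frac23\mathbf a_k\mathbf a_k^H$.

Let $V$ be spanned by $\mathbf u$ and the $\min(\nu,p)$ leading eigenvectors of $\hat{\mathbf B}$. The remaining eigenvalues are at most $C\eta$, by Weyl's inequality. For a unit vector $\mathbf v\perp V$ we obtain

$$\tfrac23|\mathbf a_k^H\mathbf v|^2\le\mathbf v^H\mathbf B\mathbf v\le C\eta,$$

which proves (6).

*Step 2: A test for hyperplanes.* Let $\mathbf P$ be the orthogonal projection onto $V$. On a fresh batch, apply Lemma 3.4 with $\tilde x=1$, with $\mathbf y$ the real coordinates of $\mathbf P\mathbf x$, and with $D=\log(|U|/\varepsilon)$. It estimates $M(\zeta,\mathbf w)$ within $C\eta_1$ for all $|\zeta|\le2T$ and all $\mathbf w\in V$ with $\|\mathbf w\|\le2$.

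Fix $r\in(0,1]$ with $(T+\delta/2)\sqrt{1+r^2}\le T+\delta$, and let

$$H_{\mathbf v}=\{\mathbf h\in V:\mathbf h\perp\mathbf v,\ \|\mathbf h\|\le r\}.$$

Take an $\eta_1$-net of the pairs $(\mathbf v,\zeta)\in V\times\mathbb C$ with

$$\|\mathbf v\|=1,\qquad|\mathbf v^H\mathbf u|\ge c_1/2,\qquad|\zeta|\le T+\delta/2.$$

*Accept* a pair if $|\hat M(\zeta,\mathbf v+\mathbf h)|\le C'\eta_1$ for all $\mathbf h$ in an $\eta_1$-net of $H_{\mathbf v}$, where $C'$ is a sufficiently large constant. Both nets have size polynomial in $N$, because $\dim V\le C$.

*Every target is found.* Let $\mathbf u$ be a probe for target $k$. By (4), the condition in (6) holds. Take a zero $z$ of $f_k$ with $|z|=Z_k$, and put

$$\mathbf v_*=\mathbf P\mathbf a_k/\|\mathbf P\mathbf a_k\|,\qquad\zeta_*=z/\|\mathbf P\mathbf a_k\|.$$

Since $\mathbf u\in V$, we have $|\mathbf v_*^H\mathbf u|\ge c_1$. By (4) and (6), $|\zeta_*|\le T+\delta/2$. The net therefore contains a pair $(\mathbf v,\zeta)$ within $\eta_1$ of $(\mathbf v_*,\zeta_*)$.

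For this pair, $|\zeta\alpha_k(\mathbf v+\mathbf h)-z|\le C\eta_1$ on $H_{\mathbf v}$. The $k$th factor in (2) is then $O(\eta_1)$, and the product of the other factors is bounded. Thus the pair is accepted, and $\mathrm{dist}(\mathbf a_k,\mathbb F\mathbf v)\le C(\sqrt\eta+\eta_1)$.

*Nothing spurious is accepted.* Let $(\mathbf v,\zeta)$ be accepted, and put $\beta=\eta_1^{1/m}$. Since $M$ is Lipschitz on bounded sets, $|M(\zeta,\mathbf w)|\le C\eta_1$ for every $\mathbf w\in\mathbf v+H_{\mathbf v}$.

Apply Lemma 3.2(ii) and admissibility to $M(\cdot,\mathbf w/\|\mathbf w\|)$ at the point $\zeta\|\mathbf w\|$. It follows that $M(\cdot,\mathbf w)$ has a zero $z/\alpha_k(\mathbf w)$ within $C\beta$ of $\zeta$. By Lemma 3.2(i), $|\zeta|\ge c$. Consequently,

$$|\alpha_k(\mathbf w)-z/\zeta|\le C\beta,\qquad|\alpha_k(\mathbf w)|\ge c,\qquad|z|\le C.\tag7$$

The pair $(k,z)$ may depend on $\mathbf w$, but only boundedly many pairs can occur. Indeed, (7) forces $\|\mathbf P\mathbf a_k\|\ge c$, while $\sum_k\|\mathbf P\mathbf a_k\|^2\le\dim V$. Also, each $f_k$ has boundedly many zeros in $|z|\le C$. Hence a single pair $(k,z)$ satisfies (7) on a fraction at least $c$ of the volume of $\mathbf v+H_{\mathbf v}$.

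Let $g$ be the norm of the projection of $\mathbf a_k$ onto $V\cap\mathbf v^\perp$. We claim that $g\le C\beta$. Suppose $g>0$, and let $\mathbf h$ be uniform on $H_{\mathbf v}$. Then $\mathbf a_k^H(\mathbf v+\mathbf h)$ lies in a ball of radius $rg$ in $\mathbb F$ and has density at most $C(rg)^{-d}$.

Condition (7) confines this variable to an interval ($d=1$) or an annulus ($d=2$) of width $C\beta$. The intersection of this set with the ball has measure at most $C\beta(rg)^{d-1}$. For $d=2$, this is because any circle meets a disc of radius $rg$ in an arc of length at most $2\pi rg$. Therefore $c\le C\beta/g$, which proves the claim.

It follows that (7) also holds at $\mathbf w=\mathbf v$, with other constants. Thus $M(\cdot,\mathbf v)$ has a zero within $C\beta$ of $\zeta$ that belongs to source $k$. Since $|\zeta|\le3T/2$, we get $Z_k\le2T|\mathbf a_k^H\mathbf v|$, and so $\tau_k\le2T$ by (4). Since $\mathbf u\in V$,

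$$|\mathbf a_k^H\mathbf u|\ge\tfrac{c_1}2|\mathbf a_k^H\mathbf v|-C\beta\ge\tfrac{c_1}4|\mathbf a_k^H\mathbf v|\ge Z_k/T_1.$$

Hence (6) applies, and $\mathrm{dist}(\mathbf a_k,\mathbb F\mathbf v)\le C(\sqrt\eta+\beta)$. For $m\ge2$ we list the accepted vectors, and the proof is complete.

*Step 3: The case $m=1$.* For each probe, keep a maximal $c''$-separated set of accepted pairs, where $c''$ is a small constant. This leaves at most $C|U|$ pairs in total.

Let $(\mathbf v,\zeta)$ be a kept pair. By Step 2 and admissibility, $M(\cdot,\mathbf v)$ has exactly one zero within $\delta$ of $\zeta$. This zero is simple, lies within $C\beta$ of $\zeta$, and belongs to a source $k$ with $\tau_k\le2T$.

The circle with center $\zeta$ and radius $\min(\delta,|\zeta|)/2$ thus stays at distance at least $c$ from all zeros, so $|M(\cdot,\mathbf v)|\ge c$ on it. Lemma 3.3 for this circle gives the rank-one matrix $\lambda_k\mathbf a_k\mathbf a_k^H$, whose norm is at least $c$. As in Step 1, a third batch estimates all these matrices within $C\eta$. We list the leading eigenvectors of the estimates. Each is within angle $C\eta$ of the corresponding $\mathbf a_k$.

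No target is lost. Some kept pair is within $c''+\eta_1$ of the target's pair $(\mathbf v_*,\zeta_*)$. For small $c''$, the target's zero $z/\alpha_k(\mathbf v)$ is within $\delta$ of $\zeta$, so it is the unique zero above. □

**Proof of (a).** Take for $U$ a $1/2$-net of the unit sphere. It has at most $5^{dp}$ points and is a probe set with $c_1=1/2$. For small $\eta$, Lemma 3.5 gives a list in which the angle between each vector and its source is at most $1/100$. If this list is empty, there is no target and we stop.

Otherwise, keep a maximal sublist whose lines have pairwise angles at least $1/10$. It has at most one vector for each source with $\tau_k\le2T$, and hence at most $Cp$ vectors. It is still a probe set.

Apply Lemma 3.5 again to this sublist, with fresh samples. Now $\eta_1^2\le C\log(p/\varepsilon)/N$. By (5), the excess MSE is at most $C\eta^2$ if $m=1$, and at most

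$$C\sqrt{\frac{p+\log(1/\varepsilon)}N}+C\left(\frac{\log(p/\varepsilon)}N\right)^{1/m}\tag8$$

if $m\ge2$. In both cases it is at most $\Delta$ when $N\ge CN_m$.

**Proof of (b) and (c).** Only the first probe set had exponential size. We replace it by the one in the following lemma, which is proved in Appendix II.

*Lemma 3.6:* For a suitable constant $c_1$, a polynomial-time algorithm uses $Cp^C$ samples and returns $Cp^C$ unit vectors that form a probe set with probability at least $1/2$. Under the condition of (c), $Cp^2\log p$ samples suffice.

Let $U$ be the union of the outputs of $\lceil\log_2(1/\varepsilon)\rceil$ independent runs. It is a probe set with probability at least $1-\varepsilon$, and $\log(|U|/\varepsilon)\le C\log(p/\varepsilon)$. One application of Lemma 3.5 gives the same bounds as in (a). This proves Theorem 3.1. □

## IV. THE REQUIRED NUMBER OF SAMPLES

### A. The Exact Order

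Suppose that $\mathcal S$ consists of a single distribution, with characteristic function $f$ and smallest zero modulus $Z$. Fix an SINR level $\gamma>0$, and put $\rho=\gamma/(1+\gamma)$ and $T=Z/\sqrt\rho$. The targets are then exactly the sources with Wiener SINR at least $\gamma$.

**Theorem 4.1:** Let the distribution be bounded, and let all complex zeros of $f$ be simple. Suppose that $1/\gamma$ is not an integer, and put $m=1+\lfloor1/\gamma\rfloor$. There are positive constants $c,C,\Delta_0$, depending only on the distribution and on $\gamma$, such that

$$cN_m(p,\Delta,\varepsilon)\le N^*(p,\Delta,\varepsilon)\le CN_m(p,\Delta,\varepsilon)$$

for all $p\ge2$, $0<\Delta\le\Delta_0$ and $0<\varepsilon\le0.1$. Theorem 3.1(b) holds with this $m$. So does Theorem 3.1(c), if the fourth cumulant is nonzero.

### B. Proof of Theorem 4.1

Note that $m<1/\rho<m+1$, and that a bounded distribution satisfies A2) for some $L$.

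For the upper bounds we show that $m$ is admissible. If $\mathbf u^H\mathbf R\mathbf u\le1$, then $\sum_k\alpha_k^2\le1$. Choose $\delta\le T$ so that $2\delta$ is less than the distance between any two zeros of $f$ in $|z|\le3T$. Each source then contributes at most one zero to a disc of Definition 3.1, and it does so only if $|\alpha_k|\ge Z/(T+2\delta)$. The disc thus contains at most $(T+2\delta)^2/Z^2$ zeros. For small $\delta$ this is less than $m+1$.

For the lower bound we use clusters of $m$ sources with nearly equal steering vectors. Put $\sigma^2=1/\rho-m>0$. For $\mathbf b\in\mathbb R^m$, let $P_{\mathbf b}$ be the distribution of

$$\Big(\sum_{k=1}^ms_k+\sigma n_1,\ \ \sum_{k=1}^mb_ks_k+n_2\Big)\in\mathbb F^2,\tag9$$

where $n_1,n_2$ are independent standard Gaussians. Using only the first sensor gives MSE $1-\rho$, so all $m$ sources are targets.

*Lemma 4.2:* Fix $\mathbf b,\mathbf b'$ whose power sums of degrees $1,\dots,q-1$ agree. For $0<\theta\le1$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_{\theta\mathbf b}\|P_{\theta\mathbf b'})\le C\theta^{2q}$.

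*Proof:* Let $\phi$ be the density of the noise in (9). The density of $P_{\mathbf b}$ is

$$\pi_{\mathbf b}(\mathbf y)=E\,\phi\Big(\mathbf y-\big(\textstyle\sum_k s_k,\sum_k b_ks_k\big)\Big).$$

It is smooth and symmetric in $b_1,\dots,b_m$. Its Taylor term of degree $\ell$ at $\mathbf b=0$ is therefore a polynomial in the power sums of degree at most $\ell$. Hence the terms of degree less than $q$ agree at $\theta\mathbf b$ and $\theta\mathbf b'$. Since the sources are bounded,

$$|\pi_{\theta\mathbf b}-\pi_{\theta\mathbf b'}|(\mathbf y)\le C\theta^qe^{C\|\mathbf y\|}\phi(\mathbf y),\qquad\pi_{\theta\mathbf b'}(\mathbf y)\ge ce^{-C\|\mathbf y\|}\phi(\mathbf y).$$

Now use $\mathrm{KL}\le\int(\pi_{\theta\mathbf b}-\pi_{\theta\mathbf b'})^2/\pi_{\theta\mathbf b'}$. □

We next compute the Wiener receivers under $P_{\theta\mathbf b}$. If $m=1$, the receiver is proportional to $\mathbf R_n^{-1}\mathbf a_1$, and hence to $(1,\sigma^2\theta b_1)$. If $m\ge2$, we only use vectors with $\sum_k b_k=0$, for which $\mathbf R=\mathrm{diag}(1/\rho,\,1+\theta^2\|\mathbf b\|^2)$. In both cases the $k$th receiver is proportional to

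$$(1,\ \mu\theta b_k+O(\theta^3))\tag{10}$$

for a constant $\mu>0$. We form two families of hypotheses $P_0,\dots,P_J$.

*Family A: unknown direction.* Let $\mathbf b=(1)$ if $m=1$, and $\mathbf b=(1,-1,0,\dots,0)$ otherwise. By a volume argument, there are unit vectors $\mathbf e_1,\dots,\mathbf e_J\in\mathbb R^{p-1}$ with $\|\mathbf e_i\pm\mathbf e_l\|\ge1/2$ for $i\ne l$, and with $\log(1+J)\ge cp$. Put $\mathbf e_0=0$.

Under $P_i$, the steering vectors are $(1,\theta b_k\mathbf e_i)$ and the noise covariance is $\mathrm{diag}(\sigma^2,1,\dots,1)$. After a rotation, all but two coordinates are pure noise. Lemma 4.2 with $\mathbf b'=0$ gives $\mathrm{KL}(P_i\|P_0)\le C\theta^{2\min(m,2)}$.

*Family B: unknown shape of one cluster.* Take a monic polynomial of degree $m$ whose roots are real and distinct and sum to zero, and let $\mathbf b'$ be its vector of roots. Add a small nonzero constant to the polynomial, and let $\mathbf b$ be the new vector of roots. It is real and has no entry in common with $\mathbf b'$. By Newton's identities, the power sums of degree less than $m$ agree.

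Under $P_0$, the array consists of $J=\lfloor p/2\rfloor$ independent blocks with distribution $P_{\theta\mathbf b'}$. If $p$ is odd, the last sensor receives standard Gaussian noise. Under $P_i$, block $i$ is replaced by $P_{\theta\mathbf b}$. Lemma 4.2 gives $\mathrm{KL}(P_i\|P_0)\le C\theta^{2m}$.

Consider either family, with $\theta$ small. By (10), each $P_i$ with $i\ge1$ has a Wiener receiver at angle at least $c\theta$ from all Wiener receivers of every other hypothesis. All covariances have bounded condition number, and all $\rho_k\ge\rho$. By (1), $\mathcal E_k(\mathbf w)\le\Delta$ therefore places $\mathbf w$ within angle $C\sqrt\Delta$ of the $k$th Wiener receiver.

Take $\theta$ to be a sufficiently large constant times $\sqrt\Delta$, which is possible for $\Delta\le\Delta_0$. The two conditions of Definition 2.1 then imply that no list is $\Delta$-accurate for two hypotheses. A successful method with $N$ samples thus defines disjoint events $A_i$ with $P_i^N(A_i)\ge1-\varepsilon\ge0.9$.

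Birgé's inequality [15, Cor. 2.18] states that, for disjoint events,

$$\min_iP_i^N(A_i)\le\max\left\{\frac{2e}{2e+1},\ \frac{N\max_i\mathrm{KL}(P_i\|P_0)}{\log(1+J)}\right\}.$$

Since $2e/(2e+1)<0.9$, the two families give

$$N\ge cp/\Delta^{\min(m,2)}\qquad\text{and}\qquad N\ge c\log p/\Delta^m.$$

Finally, the Bretagnolle–Huber inequality [16, Ch. 2] states that the two error probabilities of a test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. For $P_1^N$ and $P_0^N$ in Family B, this gives $2\varepsilon\ge\frac12e^{-CN\Delta^m}$. Hence $N\ge c\log(1/\varepsilon)/\Delta^m$. The three bounds together give $N\ge cN_m$. □

## V. APPLICATION TO COMMUNICATION SIGNALS

A CM source with uniform phase has $f=J_0$, the Bessel function. An equiprobable $q$-level PAM source, including BPSK, has $f(t)=\sin(qat)/(q\sin at)$ for some $a>0$. In both cases the zeros are simple and the fourth cumulant is negative. Theorem 4.1 gives the following orders.

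| Required SINR $\gamma$ | Order of $N^*$ |
|---|---|
| $\gamma>1$ (above 0 dB) | $(p+\log(1/\varepsilon))/\Delta$ |
| $1/2<\gamma<1$ (−3 to 0 dB) | $(p+\log(1/\varepsilon))/\Delta^2$ |
| $1/3<\gamma<1/2$ (−4.8 to −3 dB) | $p/\Delta^2+\log(p/\varepsilon)/\Delta^3$ |
| $1/m<\gamma<1/(m-1)$, $m\ge4$ | $p/\Delta^2+\log(p/\varepsilon)/\Delta^m$ |

The upper bounds also cover square QAM, because a mixture of $K$ QAM sources is a real mixture of $2K$ PAM sources in dimension $2p$.

The first row has the order $p/\Delta$ that is familiar from adaptive beamforming with a known steering vector [17]. Here it holds blindly, with any number of interferers. Conditioning affects the Wiener SINRs, and therefore which sources are targets, but it enters the bound in no other way.

The steps have a simple cause. Up to $m$ sources with nearly the same steering vector can each retain SINR $\gamma$. The data then determine well the coefficients of a polynomial of degree $m$, whereas the receivers correspond to its roots.

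The class of all distributions satisfying A2) contains BPSK in the real case and the CM distribution in the complex case. For fixed $L$, the table therefore also shows that the growth of order $T^2$ of the general exponent in Theorem 3.1 cannot be improved.

## VI. CONCLUSION

The Wiener receivers of sufficiently strong, non-Gaussian sources can be found blindly from a number of samples that is linear in the number of sensors, for any sub-Gaussian mixture in Gaussian noise. For a known bounded distribution with simple zeros, we determined the worst-case dependence on dimension, accuracy and outage probability.

Some questions remain. Theorem 4.1 does not give the order when $1/\gamma$ is an integer. The linear sample size uses an exhaustive search, and the low-degree bound of [6] for square mixtures suggests that efficient methods need about $p^2$ samples. The constants and the degree of the running time have not been optimized, and we make no claim that the algorithm is practical as it stands.

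## APPENDIX I
### PROOF OF LEMMA 3.4

Let $\Lambda=\sqrt{N/D}\ge1$ and $W=e^{2T'\|\mathbf y\|_1}$. Let $\hat{\mathbf S}(\boldsymbol\xi)$ be the sample average of

$$\tilde{\mathbf x}\tilde{\mathbf x}^He^{j\boldsymbol\xi^T\mathbf y}\,\mathbb 1\{W\le\Lambda\}.$$

For unit vectors $\mathbf v,\mathbf v'$, put $X=|\mathbf v^H\tilde{\mathbf x}|\,|\tilde{\mathbf x}^H\mathbf v'|$. This variable is sub-exponential, and every fixed moment of $W$ is bounded. For $\|\boldsymbol\xi\|_\infty\le T'$, the bias of $\mathbf v^H\hat{\mathbf S}\mathbf v'$ is at most

$$E[XW^{1/2}\mathbb 1\{W>\Lambda\}]\le\Lambda^{-1}E[XW^{3/2}]\le C/\Lambda.$$

Now fix $\boldsymbol\xi$ on the torus $|\xi_1|=\dots=|\xi_\ell|=2T'$. By the Cauchy–Schwarz inequality, for $i\ge2$ the $i$th absolute moment of a summand of $\mathbf v^H\hat{\mathbf S}\mathbf v'$ is at most

$$\Lambda^{i-2}E[X^iW^2]\le C^i\,i!\,\Lambda^{i-2}.$$

Bernstein's inequality bounds the deviation from the mean by $C(\sqrt{s/N}+\Lambda s/N)$, except with probability $4e^{-s}$. Take a union bound over $1/4$-nets for $\mathbf v$ and $\mathbf v'$, which have $e^{Cq}$ points, and integrate the tail. Since $q\le D$, we obtain

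$$\big(E\|\hat{\mathbf S}(\boldsymbol\xi)-E\hat{\mathbf S}(\boldsymbol\xi)\|^D\big)^{1/D}\le C(\sqrt{D/N}+\Lambda D/N)\le C/\Lambda.$$

The deviation is entire in $\boldsymbol\xi$. By Cauchy's formula, the supremum of its norm over $\|\boldsymbol\xi\|_\infty\le T'$ is at most $2^\ell$ times the average of its norm on the torus. Minkowski's inequality bounds the $L^D$ norm of this supremum by $C/\Lambda$. By Markov's inequality, the supremum exceeds $eC/\Lambda$ with probability at most $e^{-D}$. □

## APPENDIX II
### PROOF OF LEMMA 3.6

Identify $\mathbb F^p$ with $\mathbb R^n$, where $n=dp$. For a target $k$, let $\mathbf e=\mathbf a_k/\|\mathbf a_k\|$. It suffices to find a unit vector whose real inner product with $\mathbf e$ has modulus at least a constant.

*A large cumulant.* The characteristic function of $\mathbf e^T\mathbf x$ has a zero in $|t|\le2T$. We claim that there are $q_0$ and $c_2>0$, depending only on $L$ and $T$, such that

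$$|\mathrm{cum}_q(\mathbf e^T\mathbf x)|\ge c_2\quad\text{for some }3\le q\le q_0.\tag{11}$$

Otherwise there would be a sequence of such characteristic functions in which every cumulant of order at least three tends to zero. By (2) and Montel's theorem, a subsequence would converge locally uniformly to the exponential of a quadratic. The limit would have a zero in $|t|\le2T$, which is impossible. We run the following procedure for each $3\le q\le q_0$.

*Bounds on the cumulant tensor.* Let $\Psi$ be the linear map that contracts a tensor of order $q-2$ with the $q$th cumulant tensor of $\mathbf x$. Its values are symmetric matrices.

By independence, every flattening of the source cumulant tensor, with at least one index on each side, is block diagonal with bounded blocks. Since $\|\mathbf A\|\le1$, the corresponding flattenings for $\mathbf x$ have norm at most a constant $C_1$. For an orthonormal basis $(\mathbf E_i)$ of the domain of $\Psi$, this gives

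$$\|\Psi\|\le C_1,\qquad\Big\|\sum_i\Psi(\mathbf E_i)^2\Big\|\le C_1^2.$$

The first norm is the operator norm between Frobenius norms.

*Estimation.* We need an estimate $\tilde\Psi$ with $\|\tilde\Psi-\Psi\|\le c_2/32$. Sample cumulants from $Cp^C$ samples achieve this for all $q\le q_0$ with probability $0.9$, by Chebyshev's inequality for each moment and a union bound.

Under the condition of (c), $|\mathrm{cum}_4(\mathbf e^T\mathbf x)|\ge\kappa\|\mathbf a_k\|^4$, so only $q=4$ is needed. Let $\boldsymbol\Sigma=E\mathbf x\mathbf x^T$, and let $\mathcal C$ be the covariance operator of $\mathbf x\mathbf x^T$. The map $\Psi$ vanishes on antisymmetric matrices, and for symmetric $\mathbf X$,

$$\Psi(\mathbf X)=\mathcal C(\mathbf X)-2\boldsymbol\Sigma\mathbf X\boldsymbol\Sigma.$$

In particular, $\|\mathcal C\|\le C$. The matrices $\mathbf Y_i=(\mathbf x_{2i}\mathbf x_{2i}^T-\mathbf x_{2i-1}\mathbf x_{2i-1}^T)/\sqrt2$ are i.i.d. with second moment $\mathcal C$. By Rudelson's inequality [18, Th. 5.48], the empirical second moment of $N'$ of them has expected error at most $C(\sqrt{\chi\|\mathcal C\|}+\chi)$, where

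$$\chi=\frac{\log(2n)}{N'}\,E\max_i\|\mathbf Y_i\|_F^2\le\frac{C(p+\log N')^2\log p}{N'}.$$

Thus $Cp^2\log p$ samples estimate $\mathcal C$, and also $\boldsymbol\Sigma$, to the required constant accuracy with probability $0.9$.

By semidefinite programming, we then find a map $\hat\Psi$ with symmetric values such that

$$\|\hat\Psi-\tilde\Psi\|\le c_2/16,\qquad\Big\|\sum_i\hat\Psi(\mathbf E_i)^2\Big\|\le2C_1^2.$$

The true map is feasible with a constant margin. Any solution satisfies $\|\hat\Psi-\Psi\|\le c_2/8$.

*Random contraction.* Draw a tensor $\mathbf G$ with i.i.d. standard Gaussian entries, and output an orthonormal eigenbasis of $\hat\Psi(\mathbf G)$.

Let $\mathbf X=\mathbf e^{\otimes(q-2)}$. Write $\mathbf G=g\mathbf X+\mathbf G'$, where $\mathbf G'\perp\mathbf X$ and $g$ is standard Gaussian and independent of $\mathbf G'$. For symmetric $n\times n$ matrices $\mathbf B_i$ and independent standard Gaussians $g_i$, we have [19, Th. 4.1.1]

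$$E\Big\|\sum_ig_i\mathbf B_i\Big\|\le\Big(2\log(2n)\,\Big\|\sum_i\mathbf B_i^2\Big\|\Big)^{1/2}.$$

Hence $\|\hat\Psi(\mathbf G')\|\le4C_1\sqrt{\log2n}$ with probability at least $1/2$. Independently, $g\ge32C_1\sqrt{\log2n}/c_2$ with probability at least $cp^{-C}$.

When both events occur, $\mathbf H=\hat\Psi(\mathbf G)/g$ is within $c_2/4$ of $\Psi(\mathbf X)$ in spectral norm. For the order $q$ in (11), this gives $|\mathbf e^T\mathbf H\mathbf e|\ge3c_2/4$. Since $\|\Psi(\mathbf X)\|_F\le C_1$, at most $(4C_1/c_2)^2$ eigenvalues of $\mathbf H$ exceed $c_2/2$ in modulus. Their eigenvectors $\mathbf u_i$ satisfy

$$\frac{3c_2}4\le\frac{c_2}2+(C_1+c_2)\sum_i(\mathbf u_i^T\mathbf e)^2.$$

One of them therefore has $|\mathbf u_i^T\mathbf e|\ge c_1$, for a constant $c_1>0$.

There are at most $Cp$ targets. With probability $0.9$, a total of $Cp^C$ independent draws of $\mathbf G$ serves all of them. Together with the estimation step, the success probability exceeds $1/2$. □

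## REFERENCES

[1] A. Leshem and A.-J. van der Veen, "Blind source separation: The location of local minima in the case of finitely many samples," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[2] H. Zeng, L. Tong, and C. Johnson, "An analysis of constant modulus receivers," *IEEE Trans. Signal Process.*, vol. 47, pp. 2990–2999, 1999.

[3] P. Schniter and C. Johnson, "Bounds for the MSE performance of constant modulus estimators," *IEEE Trans. Inf. Theory*, vol. 46, pp. 2544–2560, 2000.

[4] A.-J. van der Veen, "Asymptotic properties of the algebraic constant modulus algorithm," *IEEE Trans. Signal Process.*, vol. 49, pp. 1796–1807, 2001.

[5] J. Voss, M. Belkin, and L. Rademacher, "A pseudo-Euclidean iteration for optimal recovery in noisy ICA," arXiv:1502.04148, 2015.

[6] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156, 2023.

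[7] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014, arXiv:1306.5825.

[8] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. FOCS*, 2016, arXiv:1610.01980.

[9] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Process.*, vol. 80, 2000.

[10] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, and Y. Bi, "Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA," arXiv:2611.11852, 2026.

[11] L. M. Delves and J. N. Lyness, "A numerical method for locating the zeros of an analytic function," *Math. Comp.*, vol. 21, 1967.

[12] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *Proc. COLT*, 2017.

[13] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

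[14] N. Doss, Y. Wu, P. Yang, and H. H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, 2023.

[15] P. Massart, *Concentration Inequalities and Model Selection*. Berlin: Springer, 2007.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[17] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.
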